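# Elementary proof of the attainability of the Holevo bound in the quantum two-level system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Matsumoto proved that collective measurements asymptotically attain the Holevo bound in every model of mixed qubit states, and that uncorrelated measurements fail to do so when there are two or more parameters. We give a short finite-dimensional proof. Our estimator discards singlet pairs and then measures a randomly chosen Pauli matrix on each remaining qubit. Its covariance matrix is computed exactly. For every model, every weight matrix and every number $n$ of copies, its error is within a factor $1+5/\sqrt n$ of the bound.

## I. Introduction

The components of the Bloch vector are expectations of non-commuting observables, so a measurement that estimates them together must add noise. When $n$ copies of the state are available, quantum correlation in the measuring apparatus removes part of this noise. The mean square error (MSE) is of order $1/n$ with or without such correlation, and the problem is to find the best coefficient.

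Lower bounds for this coefficient go back to Helstrom and Holevo [2]. Nagaoka, Hayashi [3], and Gill and Massar [4] determined it for uncorrelated measurements on qubits. Hayashi and Matsumoto [1] then showed that collective measurements reach the Holevo bound in every qubit model, and thereby do strictly better. They approximate the spin $j$ system by a bosonic mode, transfer the optimal Gaussian measurement to it, and expand the Fisher information of the distribution of $j$. The center of the Bloch ball needs a separate calculation.

Most other proofs also pass through a Gaussian model, by the quantum central limit theorem [5], local asymptotic normality [6–8], or a finite-sample Gaussian comparison [9]. Tsang [10] proposed a physical implementation of this limit. Zhou [11] instead combines the random purification channel with pure-state estimation under nuisance parameters, assuming a non-degenerate spectrum. Aziz, Smerzi and Wang [12] use oscillator pointers to obtain convergence rates when the mean commutators vanish. They also report that Chen [13], for measurements with prescribed first moments, obtained an excess error $O(n^{-1/3})$ for several observables and $O(n^{-1/2})$ for two. Our description of [13] relies on their account.

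The proof given here needs no limit model, oscillator or Fourier analysis. Suppose that the total spin is estimated by measuring the qubits one at a time and adding the results. Each qubit then contributes its own share of noise. But the same total spin can be carried by only about $rn$ qubits, where $r$ is the length of the Bloch vector. If we first move it to these qubits, we pay the noise only $rn$ times. This accounts exactly for the commutator term of the Holevo bound. Apart from the textbook addition of spins, the argument consists of one variance computation and Jensen's inequality.

The two operations we use are known. The first is the purification procedure of Cirac, Ekert and Macchiavello [14], who also applied it to state estimation. The second, a measurement along a random axis, is familiar from the one-copy theory [3,4]. Reducing mixed states to pure ones is the theme of [11,15], and [15] obtains unbiased estimators that reach twice the symmetric logarithmic derivative bound. Our treatment of submodels through a degenerate weight matrix follows [1]. What we add is the exact covariance formula for the combined operation (Lemma 3) and the observation that it yields the Holevo bound for every weight matrix.

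Section II sets up the problem and gives the lower bound. Section III treats the spin $j$ system, and Section IV proves the main theorem. The appendices prove the lower bound and the strict advantage of quantum correlation, and remove the dependence of the estimator on the true parameter. No result of [1] is assumed.

## II. Lower bounds of estimation error

### A. Quasi quantum CR bound and quantum CR bound

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices, with $\sigma_k^2=I$. Put $\rho(b)=\frac12(I+b\cdot\sigma)$ and $X\circ Y=\frac12(XY+YX)$. A *model* is a smooth family $\rho_\theta=\rho(b_\theta)$ on an open set $\Theta\subset\mathbb R^d$ whose $3\times d$ Jacobian $D_\theta=\partial b_\theta/\partial\theta$ has rank $d$. As in [1], the states are strictly positive, that is, $|b_\theta|<1$. The *full model* is $b_\theta=\theta$.

An estimator is a positive operator-valued measure (POVM) $M$ on $(\mathbb C^2)^{\otimes n}$ with outcomes in $\mathbb R^d$. We write $E_\theta(M)$ and $V_\theta(M)$ for its mean and MSE matrix in the state $\rho_\theta^{\otimes n}$. Only estimators with finite MSE matter. Since $\rho_\theta>0$, these have finite second moments in every state.

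The estimator is *locally unbiased* at $\theta$ if
$$E_\theta(M)=\theta,\qquad \partial E_\theta(M)/\partial\theta=I .$$
A sequence $\{M^n\}$ is *asymptotically unbiased* at $\theta$ if both equations hold in the limit $n\to\infty$. For a real weight matrix $G>0$, define
$$
\begin{aligned}
\hat C^n_\theta(G)&=\inf\{\operatorname{tr}GV_\theta(M^n): M^n\text{ locally unbiased at }\theta\},\\
C_\theta(G)&=\inf\{\liminf_n\, n\operatorname{tr}GV_\theta(M^n): \{M^n\}\text{ asymptotically unbiased at }\theta\}.
\end{aligned}
$$
The quantum Cramér–Rao (CR) bound is $C_\theta(G)$. The quasi quantum CR bound $\hat C_\theta(G)=\hat C^1_\theta(G)$ is the corresponding limit for measurements without quantum correlation [1,4].

### B. Holevo bound

Let $Z_b$ be the matrix with entries $\operatorname{Tr}\rho(b)(\sigma_j-b_j)(\sigma_k-b_k)$. Its real part is $I-bb^T$, and
$$Z_{(0,0,r)}=\begin{pmatrix}1&ir&0\\-ir&1&0\\0&0&1-r^2\end{pmatrix}.\tag{1}$$
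Any $d$ Hermitian matrices with mean zero have the form $X=P(\sigma-b)$ for a real $d\times3$ matrix $P$. Holevo's constraint $\operatorname{Tr}(\partial_k\rho_\theta)X^j=\delta^j_k$ then reads $PD_\theta=I$. Thus the Holevo bound is
$$C^H_\theta(G)=\min_{PD_\theta=I}c_{b_\theta}(G,P),$$
where
$$c_b(G,P)=\operatorname{tr}GP(\operatorname{Re}Z_b)P^T+\operatorname{tr}\bigl|\sqrt G\,P(\operatorname{Im}Z_b)P^T\sqrt G\bigr| .$$

To evaluate $c_b$, put $H=P^TGP\ge0$ and $r=|b|\le 1$. Rotate the axes $e_1,e_2,e_3$ so that
$$b=(0,0,r),\qquad H_{12}=0 .\tag{2}$$
Then $\operatorname{Im}Z_b=r(e_1e_2^T-e_2e_1^T)$. The vectors $\sqrt GPe_1$ and $\sqrt GPe_2$ are orthogonal, with squared lengths $H_{11}$ and $H_{22}$. Hence
$$
\begin{aligned}
c_b(G,P)&=H_{11}+H_{22}+(1-r^2)H_{33}+2r\sqrt{H_{11}H_{22}}\\
&=\operatorname{tr}H-r^2H_{33}+2r\sqrt{\det\tilde H},
\end{aligned}\tag{3}
$$
where $\tilde H$ is the upper left $2\times2$ block of $H$. The second line is invariant under rotations about $e_3$, so it holds even if $H_{12}\ne0$. Since $c_b(G,P)\ge(1-r^2)\operatorname{tr}P^TGP$, the minimum defining $C^H_\theta(G)$ exists and is positive.

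The mean of an estimator in the state $\rho(b)^{\otimes n}$ is a polynomial in $b$. Let $Q_b$ be its $d\times 3$ Jacobian, and let $\operatorname{Cov}_b$ denote the covariance matrix in this state. The next lemma is a form of the standard right logarithmic derivative (RLD) inequality [2].

**Lemma 1.** *Every estimator $M$ on $n$ copies satisfies*
$$n\operatorname{tr}G\operatorname{Cov}_b(M)\ge c_b(G,Q_b)\qquad(|b|\le1).$$

**Theorem 1** [1,2]**.** *We have $n\hat C^n_\theta(G)\ge C^H_\theta(G)$ for all $n$, and $C_\theta(G)\ge C^H_\theta(G)$.*

Both are proved in Appendix A.

## III. Spin $j$ system as $2j$ qubits

On any number of qubits, write $S_k=\sum_l\sigma_k^{(l)}$, where $l$ labels the qubits. In the state $\rho(b)^{\otimes n}$,
$$\langle S_k\rangle=nb_k,\qquad\langle S_j\circ S_k\rangle=n\delta_{jk}+n(n-1)b_jb_k .\tag{4}$$

We use the standard facts that $(\mathbb C^2)^{\otimes n}$ is an orthogonal sum of irreducible spin systems, and that spin $j$ is the symmetric subspace of $2j$ qubits. Precisely, $(\mathbb C^2)^{\otimes n}=\bigoplus_\alpha\mathcal K_\alpha$, where each $\mathcal K_\alpha$ is invariant under the $S_k$, and there are integers $N_\alpha\ge0$ and isometries $W_\alpha:\mathcal K_\alpha\to(\mathbb C^2)^{\otimes N_\alpha}$ such that
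$$W_\alpha S_k=S_kW_\alpha,\qquad S_1^2+S_2^2+S_3^2=N_\alpha(N_\alpha+2)\quad\text{on }\mathcal K_\alpha .\tag{5}$$
For zero qubits, the space is $\mathbb C$ and $S_k=0$.

Measure $\alpha$ and apply $W_\alpha$. This leaves a *register* with a random number $N=N_\alpha$ of qubits. Physically, $(n-N)/2$ singlet pairs have been discarded [14]. Every polynomial in the $S_k$ is block diagonal and is intertwined by the $W_\alpha$. Therefore **(4) also holds for the register**, when $\langle\cdot\rangle$ includes the average over $\alpha$.

**Lemma 2.** *Let $r=|b|$ and $\nu=\langle N\rangle/n$. Then*
$$\nu\ge r,\qquad \nu^2-r^2\le\frac{3(1-r^2)}{n}.$$

*Proof.* Take $b=(0,0,r)$. On the register $S_3\le N$, which gives $r\le\nu$. By Jensen's inequality, (5) and (4),
$$n\nu(n\nu+2)\le\langle N(N+2)\rangle=3n+n(n-1)r^2 .$$
So $n(\nu^2-r^2)\le3-r^2-2\nu\le3(1-r^2)$. ∎

## IV. Estimation in the quantum two-level system

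### A. An unbiased estimator of the Bloch vector

Fix axes and probabilities $p_1,p_2,p_3>0$ with sum $1$. Put
$$q_k=\frac1{p_k}-1,\qquad B_1=\sigma_1,\quad B_2=\sigma_2,\quad B_3=\sigma_3-I .$$
For each qubit of the register, independently choose $k$ with probability $p_k$ and measure $B_k$. If the result is $y$, record the vector $x=e_3+(y/p_k)e_k$. The estimate is
$$\hat b=\frac1n\sum_{l=1}^N x^{(l)} .$$
The shift in $B_3$ makes its result zero on a qubit pointing along $e_3$. This will allow $p_3$ to be small at little cost.

**Lemma 3.** *For every $b$, the mean of $\hat b$ is $b$, and*
$$n\operatorname{Cov}_b(\hat b)=I-bb^T+\begin{pmatrix}\nu q_1&0&b_1\\0&\nu q_2&b_2\\b_1&b_2&2(\nu-b_3)q_3\end{pmatrix}.\tag{6}$$

*Proof.* Let $\{m_x\}$ be the one-qubit POVM just described. Its first moments are $\sum_xx_km_x=\sigma_k$. Define
$$R_{jk}=\sum_xx_jx_km_x-\sigma_j\circ\sigma_k .$$
This difference is unchanged when $e_3$ is subtracted from both $x$ and $\sigma$. Since $x-e_3$ has at most one nonzero component, $R_{jk}=\delta_{jk}B_k^2/p_k-B_j\circ B_k$. That is,
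$$R=\begin{pmatrix}q_1I&0&\sigma_1\\0&q_2I&\sigma_2\\\sigma_1&\sigma_2&2q_3(I-\sigma_3)\end{pmatrix}.$$
Under the product POVM, the moment operator of $x_j^{(l)}x_k^{(l')}$ for $l\ne l'$ is $\sigma_j^{(l)}\sigma_k^{(l')}$. So the first and second moment operators of $n\hat b$ on the register are
$$S_k\qquad\text{and}\qquad S_j\circ S_k+\sum_{l=1}^NR_{jk}^{(l)} .$$
The last sum is obtained from $R_{jk}$ by replacing $I$ with $N$ and $\sigma$ with $S$. Taking expectations with (4) and $\langle N\rangle=n\nu$ gives both claims. ∎

### B. General model and general weight matrix

We can now prove the main theorem of [1], together with a bound for finite $n$.

**Theorem 2.** *For every model, every $\theta$, every $G>0$ and every $n\ge1$, there is an estimator $M^n$ with finitely many outcomes, locally unbiased at $\theta$, such that*
$$n\operatorname{tr}GV_\theta(M^n)\le\Bigl(1+\frac5{\sqrt n}\Bigr)C^H_\theta(G).\tag{7}$$
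*In the full model it is unbiased at every point. Consequently, in every model,*
$$C_\theta(G)=\lim_{n\to\infty}n\hat C_\theta^n(G)=C^H_\theta(G).\tag{8}$$

*Proof.* Let $P$ attain $C^H_\theta(G)$, choose the axes as in (2), and report
$$\hat\theta=\theta+P(\hat b-b_\theta).\tag{9}$$
Its mean at $\theta'$ is $\theta+P(b_{\theta'}-b_\theta)$. Since $PD_\theta=I$, both unbiasedness claims follow.

At $b_\theta=(0,0,r)$, the matrix (6) is diagonal. Put
$$h=\bigl(H_{11},\,H_{22},\,(1-r^2)H_{33}\bigr),\qquad a=\bigl(\nu H_{11},\,\nu H_{22},\,2(\nu-r)H_{33}\bigr).$$
Then (6) and (3) give
$$n\operatorname{tr}GV_\theta=\sum_kh_k+\sum_ka_kq_k,\qquad C^H_\theta(G)=\sum_kh_k+2r\sqrt{h_1h_2}.$$
Choose $p_k$ proportional to $\sqrt{a_k}+\eta$. As $\eta\downarrow0$,
$$\sum_ka_kq_k\to\Bigl(\sum_k\sqrt{a_k}\Bigr)^2-\sum_ka_k=2\sum_{j<k}\sqrt{a_ja_k}.$$

By Lemma 2, $(\nu-r)^2\le\nu(\nu-r)\le3(1-r^2)/n$. With $\varepsilon=\sqrt{6/n}$, this gives
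$$\sqrt{a_1a_2}\le(r+\varepsilon)\sqrt{h_1h_2},\qquad\sqrt{a_ka_3}\le\varepsilon\sqrt{h_kh_3}\quad(k=1,2).$$
Since $\sum_{j<k}\sqrt{h_jh_k}\le\sum_kh_k\le C^H_\theta(G)$, we obtain
$$\lim_{\eta\downarrow0}n\operatorname{tr}GV_\theta\le(1+2\varepsilon)C^H_\theta(G).$$
As $2\sqrt6<5$, a small $\eta>0$ gives (7). Theorem 1 then gives (8). ∎

### C. Holevo bound in the full model and in submodels

The explicit values found in [1] follow from (3). In the full model, the constraint forces $P=I$, so
$$C_{(0,0,r)}(G)=\operatorname{tr}G-r^2G_{33}+2r\sqrt{\det\tilde G},$$
where $\tilde G$ is the upper left $2\times2$ block of $G$. This is Theorem 8 of [1]. The value is also the RLD bound, because (1) is the inverse of the RLD Fisher matrix $[\frac14\operatorname{Tr}\rho^{-1}\sigma_j\sigma_k]$.

For two parameters, take the coordinates of [1]. In these, $b_\theta=(0,0,r)$ and the columns of $D_\theta$ are $(1,0,0)^T$ and $(0,\cos\phi,w\sin\phi)^T$, with $w=\sqrt{1-r^2}$ and $0\le\phi\le\pi/2$. The solutions of $PD_\theta=I$ are
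$$P=\begin{pmatrix}1&-t\sin\phi&t\cos\phi/w\\0&\cos\phi-s\sin\phi&(\sin\phi+s\cos\phi)/w\end{pmatrix},\qquad s,t\in\mathbb R .$$
For these, (3) becomes
$$\operatorname{tr}G+(t,s)G(t,s)^T+2r\sqrt{\det G}\,|\cos\phi-s\sin\phi| .$$
Minimizing over $t$ turns the middle term into $s^2\det G/G_{11}$. Minimizing over $s$ then gives
$$C_\theta(G)=\begin{cases}\operatorname{tr}G+2r\cos\phi\sqrt{\det G}-r^2G_{11}\sin^2\phi&\text{if }rG_{11}\sin^2\phi<\cos\phi\sqrt{\det G},\\[2pt]\operatorname{tr}G+(\det G/G_{11})\cot^2\phi&\text{otherwise.}\end{cases}$$

### D. Advantage of quantum correlation

**Theorem 3.** *Let $d\ge2$, $r=|b_\theta|$ and $\kappa=\lambda_{\min}(G)/\|D_\theta\|^2$, where $\|\cdot\|$ is the operator norm. Then*
$$\hat C_\theta(G)\ge C_\theta(G)+2(1-r)\kappa>C_\theta(G).$$

The proof, in Appendix B, does not need the formula for $\hat C_\theta(G)$ from [3,4]. It uses only that a one-copy measurement also pays noise on the completely mixed part of $\rho_\theta$, which has weight $1-r$. For $d=1$ there is no gap, since the single observable $P(\sigma-b_\theta)$ can be measured directly.

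### E. Adaptive estimator

Like the estimator for a general weight matrix in [1], the estimator (9) is tuned to the point $\theta$. The usual two-stage method [3,4] removes this dependence.

**Theorem 4.** *Suppose that $\theta\mapsto\rho_\theta$ is injective, and fix $G>0$. There is a single sequence $\{M^n\}$ that, at every $\theta\in\Theta$, is asymptotically unbiased and satisfies $n\operatorname{tr}GV_\theta(M^n)\to C^H_\theta(G)$.*

The proof is in Appendix C. Injectivity is clearly necessary for such a statement. In particular, (8) remains true if asymptotic unbiasedness is required on all of $\Theta$.

## V. Discussion

The two terms of the qubit Holevo bound have a direct meaning in this proof. The first is the intrinsic fluctuation of the total spin of $n$ copies. The second is the noise of one-qubit measurements, paid on about $rn$ qubits. Quantum correlation is used only to reduce the number of qubits.

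Because the covariance (6) involves the distribution of $N$ only through its mean, neither that distribution nor the multiplicities of the spins are needed. For the same reason, $r=0$ is not a special case, and the constant in (7) is universal. The order $n^{-1/2}$ cannot be improved uniformly: by [12, Theorem 1], it is the exact order of $n\hat C^n_\theta(G)-C^H_\theta(G)$ when $r=0$ and $d\ge2$.

The method is specific to the two-level system, where every irreducible component is a symmetric power. It does not replace the higher-dimensional results cited in the Introduction. We have also not rederived the side results of [1] on the Gaussian family and the covariant estimator, which the main theorem no longer requires.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Write $\rho=\rho(b)$, $Q=Q_b$ and $V=\operatorname{Cov}_b(M)$, and let $\mu$ be the mean of $M$. For $u\in\mathbb C^d$, put
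$$f(x)=u^T(x-\mu),\quad Y=\int f\,dM,\quad X=u^TQ(\sigma-b),\quad \bar X=\frac1n\sum_lX^{(l)} .$$
For every traceless matrix $\Delta$,
$$\frac{d}{dt}\operatorname{Tr}(\rho+t\Delta)^{\otimes n}Y\Big|_{t=0}=\operatorname{Tr}\Delta X .$$
For $\Delta=\sigma_k/2$ this is the definition of $Q$, and both sides are complex linear in $\Delta$. Taking $\Delta=\rho X^*$, and using $\operatorname{Tr}\rho X=0$, we get
$$\operatorname{Tr}\rho^{\otimes n}\bar X^*Y=\tfrac1n\operatorname{Tr}\rho X^*X=\operatorname{Tr}\rho^{\otimes n}\bar X^*\bar X .$$
Therefore
$$0\le\int\operatorname{Tr}\rho^{\otimes n}(f(x)-\bar X)^*M(dx)(f(x)-\bar X)=u^*Vu-\tfrac1n\operatorname{Tr}\rho X^*X ,$$
which says that $nV\ge Z:=QZ_bQ^T$.

Put $T=\sqrt G(nV-\operatorname{Re}Z)\sqrt G$ and $F=i\sqrt G(\operatorname{Im}Z)\sqrt G$. Then $T\ge F$, and complex conjugation gives $T\ge-F$. Taking the trace in an eigenbasis of $F$ yields $\operatorname{tr}T\ge\operatorname{tr}|F|$, which is the claim. ∎

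*Proof of Theorem 1.* Let $A=\partial E_\theta(M)/\partial\theta=Q_{b_\theta}D_\theta$. If $A$ is invertible, then $P=A^{-1}Q_{b_\theta}$ satisfies $PD_\theta=I$. Apply Lemma 1 to the estimator with outcome $A^{-1}x$. Since the MSE matrix dominates the covariance matrix,
$$n\operatorname{tr}\bigl[(A^{-1})^TGA^{-1}V_\theta(M)\bigr]\ge c_{b_\theta}(G,P)\ge C^H_\theta(G).$$
For a locally unbiased estimator, $A=I$. For an asymptotically unbiased sequence, $A\to I$, so $(A^{-1})^TGA^{-1}\le(1+o(1))G$. ∎

## Appendix B: Proof of Theorem 3

Let $M$ be a one-copy estimator that is locally unbiased at $\theta$. Its mean is affine in $b$, say $x_0+Pb$, with $PD_\theta=I$. Put $H=P^TGP$ and define the noise
$$\Gamma(b)=\operatorname{tr}G\operatorname{Cov}_b(M)-\operatorname{tr}H(I-bb^T).$$
The terms quadratic in $b$ cancel, leaving
$$\Gamma(b)=\int(x-x_0)^TG(x-x_0)\operatorname{Tr}\rho(b)M(dx)-\operatorname{tr}H .$$
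So $\Gamma$ is affine. For a unit vector $v$, let $H_v$ be the restriction of the quadratic form $H$ to the plane $v^\perp$. Lemma 1 and (3), applied at the pure states $\rho(\pm v)$, give
$$\Gamma(\pm v)\ge2\sqrt{\det H_v}.$$

Since $d\ge2$, we can choose $v$ with $v^\perp$ contained in the range of $D_\theta$. The identity $D_\theta^THD_\theta=G$ then gives $H_v\ge\kappa I$. Hence $\Gamma(0)=\frac12(\Gamma(v)+\Gamma(-v))\ge2\kappa$. With $b_\theta=re_3$,
$$\Gamma(b_\theta)=r\Gamma(e_3)+(1-r)\Gamma(0)\ge2r\sqrt{\det\tilde H}+2(1-r)\kappa .$$
By (3), this means
$$\operatorname{tr}GV_\theta(M)\ge c_{b_\theta}(G,P)+2(1-r)\kappa\ge C^H_\theta(G)+2(1-r)\kappa .$$
Take the infimum over $M$ and use (8). ∎

## Appendix C: Proof of Theorem 4

Fix a compact set $K\subset\Theta$. It suffices to construct estimators for which asymptotic unbiasedness and $n\operatorname{tr}GV_\theta\le C^H_\theta(G)+o(1)$ hold uniformly on $K$. Letting $K$ run sufficiently slowly through a compact exhaustion of $\Theta$ then gives a single sequence, and Theorem 1 supplies the reverse inequality. Below, $n$ is large, $\theta,\tau\in K$, and all constants are uniform on $K$.

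Let $P_\tau$ attain $C_\tau^H(G)$. Comparison with the feasible matrix $(D_\tau^TD_\tau)^{-1}D_\tau^T$, together with (3), shows that $C^H_\tau(G)$ and $P_\tau$ are bounded. For $\tau$ near $\theta$, the matrix $(P_\theta D_\tau)^{-1}P_\theta=P_\theta+O(|\tau-\theta|)$ is feasible at $\tau$. Since $c_b(G,P)$ is locally Lipschitz in $(b,P)$,
$$C^H_\tau(G)\le C^H_\theta(G)+O(|\tau-\theta|).\tag{10}$$

*First stage.* Measure each Pauli matrix on $m=\lceil n^{2/3}\rceil$ copies, and let $\bar b$ be the vector of sample means. Choose $\tau\in K$ minimizing $|b_\tau-\bar b|$, so that $|b_\tau-b_\theta|\le2|\bar b-b_\theta|$. An injective immersion has a Lipschitz inverse on a compact set. Hence
$$\mathbb E|\tau-\theta|^4=O(m^{-2}).\tag{11}$$

*Second stage.* On the other $n'=n-3m$ copies, report $\tau+P_\tau(\hat b-b_\tau)$. Use the axes (2) for $b_\tau$ and $H=P_\tau^TGP_\tau$, and the probabilities
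$$p_k=(1-3\delta)p^0_k+\delta,\qquad\delta=n^{-1/4}.$$
Here $p^0$ is the probability vector proportional to $(\sqrt{H_{11}},\sqrt{H_{22}},0)$, and is arbitrary if that vector vanishes.

By Lemma 2, replacing $(b_\theta,\nu)$ with $(b_\tau,|b_\tau|)$ changes the right side of (6) by $O\bigl((|\tau-\theta|+n^{-1/2})/\delta\bigr)$. After this replacement, its trace against $H$ is at most $C^H_\tau(G)+O(\delta)$, by (3). The conditional bias given $\tau$ is
$$\beta=\tau-\theta+P_\tau(b_\theta-b_\tau)=O(|\tau-\theta|^2).$$
Averaging over the first stage with (10) and (11), we obtain
$$n'\operatorname{tr}GV_\theta\le C^H_\theta(G)+O\Bigl(\delta+\frac1{\delta\sqrt m}+\frac n{m^2}\Bigr)=C^H_\theta(G)+o(1),$$
and $n'/n\to1$.

Finally, the bias is $\mathbb E\beta=O(1/m)$. Let $\ell$ be the score vector of the first-stage data, so that $\mathbb E|\ell|^2=O(m)$. By (11) and the Cauchy–Schwarz inequality,
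$$\frac{\partial}{\partial\theta}\mathbb E\beta=\mathbb E\bigl[P_\tau(D_\theta-D_\tau)\bigr]+\mathbb E\bigl[\beta\ell^T\bigr]=O(m^{-1/2}).$$
This proves asymptotic unbiasedness. ∎
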